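# When Can Corrupted Sensors Defeat a Learning Controller?

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online linear-quadratic control of an unknown plant when an adaptive adversary adds signals of total energy $E$ to the state measurements. A controller that knows the plant loses only $O(E)$. We determine what a learner must lose over $T$ rounds, and find that the answer depends on the open-loop spectrum. Near any plant with an eigenvalue of modulus at most one, the minimax regret is $\Theta(\sqrt{T(1+E)})$ even when $E$ is known. There, every learner with $O(\sqrt T)$ regret on clean data can be driven to linear regret with energy $O(\sqrt T)$. If instead all eigenvalues lie outside the unit circle, the minimax regret is $\Theta(\sqrt T+E)$, and one learner attains it without knowing $E$. The upper bounds come from an estimator that cancels the part of the attack lying in the unstable modes. We also determine the optimal trade-off between clean and attacked regret when $E$ is unknown. All rates are tight in $T$ and $E$, with no logarithmic factors.

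## 1 Introduction

In online linear-quadratic control, a learner regulates a linear system whose dynamics it must estimate from its own trajectory. This is the basic model of reinforcement learning with continuous states. With exact measurements the optimal regret is of order $\sqrt T$ (Abbasi-Yadkori and Szepesvári, 2011; Mania et al., 2019; Cassel et al., 2020; Simchowitz and Foster, 2020).

Measurements can be falsified, and sensor attacks are a standard threat to control systems (Mo and Sinopoli, 2010). The optimal controller of a known plant loses an amount proportional to the attack energy. A learner is more exposed. It learns the effect of its inputs from probing signals whose total energy is only about $\sqrt T$, so an adversary who falsifies the response to these signals may corrupt all later decisions cheaply.

Existing theory does not say how much damage is unavoidable. Guarantees for unknown plants with adversarial noise require that noise to be independent of the learner's probes (Hazan et al., 2020; Simchowitz, 2020). Work on poisoning controllers treats offline data or a particular algorithm (Ma et al., 2019; Chekan and Langbort, 2020). To our knowledge, the optimal regret under adaptive sensor attacks was open even for scalar plants.

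We determine it on a neighbourhood of every stabilizable plant. A stable mode lets the adversary insert a false response to a probe and allow it to fade. In an unstable mode, a false response must either grow exponentially or be withdrawn, and withdrawing it reveals it. For $0\le E\le T$, this gives the following rates.

| Learner | All eigenvalues have modulus $>1$ | Some eigenvalue has modulus $\le 1$ |
|---|---|---|
| Knows the plant | $O(E)$ | $O(E)$ |
| Knows $E$ but not the plant | $\Theta(\sqrt T+E)$ | $\Theta(\sqrt{T(1+E)})$ |
| Knows neither, and has clean regret $O(\sqrt T)$ | $\Theta(\sqrt T+E)$ | $\Theta(\min\{T,(1+E)\sqrt T\})$ |

We make two contributions.

- We characterize the plants near which an attack of sublinear energy defeats every no-regret learner (Theorem 1). They are exactly those with an eigenvalue in the closed unit disc. Near such a plant, clean regret $r$ forces attacked regret $\Omega(r+T\min\{1,E/r\})$.
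- We give a learner for which attack energy in the unstable modes enters the regret only additively (Theorem 2). It matches the lower bound for every $r\in[\sqrt T,T]$, and it attains $O(\sqrt T+E)$ when all modes are unstable (Corollary 2).

## 2 Preliminaries

**Linear-quadratic control.** A plant $\theta=(A,B)$ evolves as
$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad x_1=0,$$
where $x_t\in\mathbb R^n$, $u_t\in\mathbb R^m$, and the $w_t$ are independent $N(0,I)$ vectors. The cost matrices $Q,R\succ0$ are known. We write $\|\cdot\|$ for the Euclidean and operator norms. A matrix is *stable* if all its eigenvalues have modulus below one, and *antistable* if all have modulus above one.

A gain $K$ stabilizes $\theta$ if $L=A+BK$ is stable. Its value matrix $P(K)$ then solves $P=Q+K^\top RK+L^\top PL$. We use the following standard facts (Lancaster and Rodman, 1995). If $\theta$ is stabilizable, its optimal gain $K(\theta)$ is the unique stabilizing solution of
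$$RK+B^\top P(K)(A+BK)=0.\tag{1}$$
This gain minimizes $P(K)$ in the semidefinite order. The map $\theta\mapsto K(\theta)$ is smooth on the open set of stabilizable plants, and hence Lipschitz on its compact subsets. Finally, every compact family of stable matrices satisfies $\|L^k\|\le\gamma\rho^k$ for common constants $\gamma$ and $\rho<1$.

For the true plant, write $K_*=K(\theta)$, $P_*=P(K_*)$ and $L_*=A+BK_*$. The regret is
$$\mathrm{Reg}_T=\mathbb E\sum_{t=1}^T\big(x_t^\top Qx_t+u_t^\top Ru_t\big)-T\operatorname{tr}P_* .$$

**Threat model.** In round $t$ the learner observes only $y_t=x_t+a_t$. It then chooses $u_t$, possibly at random. The adversary chooses $a_t$ knowing the plant, the algorithm, the whole past and $x_t$. It does not see $w_t$ or the learner's fresh randomness in advance. An attack has *budget* $E$ if $\sum_{t\le T}\|a_t\|^2\le E$ almost surely.

For a given learner, $\mathrm{Reg}_T(\theta,E)$ is the supremum of the regret over such attacks, and $\mathrm{Reg}_T(\mathcal P,E)=\sup_{\theta\in\mathcal P}\mathrm{Reg}_T(\theta,E)$. We call $\mathrm{Reg}_T(\mathcal P,0)$ the *clean regret*. Positive constants $c,C$ may change between lines. They may depend on the class of plants, the costs and the dimensions, but never on $T$ or $E$.

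Regret is equivalent to the squared deviation from the optimal input. This is familiar for clean data (Simchowitz and Foster, 2020), and Appendix B.1 proves the form we need.

**Lemma 1.** *On any compact set of stabilizable plants there are $c,C,t_0$ such that, for every learner, every attack and every $T>t_0$,*
$$c\,\mathbb E\sum_{t\le T-t_0}\|u_t-K_*x_t\|^2-C\ \le\ \mathrm{Reg}_T\ \le\ C\,\mathbb E\sum_{t\le T}\|u_t-K_*x_t\|^2 .$$

In particular, the controller $u_t=K_*y_t$ has regret $O(E)$. Any larger loss is the price of not knowing the plant.

## 3 The Attackability of a Linear Plant

A learner built for a single plant has nothing to learn, so we ask it to perform well on a neighbourhood.

**Definition 1 (Attackable plant).** A stabilizable plant $\theta$ is *attackable* if the following holds for every neighbourhood $\mathcal P$ of $\theta$ consisting of stabilizable plants. For every sequence of learners with $\mathrm{Reg}_T(\mathcal P,0)=o(T)$, there are budgets $E_T=o(T)$ with $\mathrm{Reg}_T(\mathcal P,E_T)=\Omega(T)$.

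**Example 1 (Two scalar plants).** Let $B=Q=R=1$. If $A=1/2$, the adversary can hide the effect of all inputs by setting $a_{t+1}=a_t/2-u_t$. The learner then sees the plant $(1/2,0)$, whose optimal input is zero. A learner with low regret on that plant applies little input energy, and the attack energy is at most $4\sum_tu_t^2$. The true cost per round approaches $4/3$, while the optimum is about $1.13$.

Now let $A=2$, and suppose the adversary adds $\Phi_k$ to the response $k$ rounds after a unit probe. Causality gives $\Phi_0=0$. The probe's effect on $y_{t+1}-2y_t$ appears to be $B+\Phi_1$, and the later rounds show discrepancies $\Phi_{k+1}-2\Phi_k$ from the dynamics. But
$$(B+\Phi_1)+\sum_{k=1}^{H-1}2^{-k}(\Phi_{k+1}-2\Phi_k)=B+2^{-(H-1)}\Phi_H .$$
Unless the attack grows exponentially, it cancels from this sum. The weights depend on the unknown $A$, a difficulty we resolve in Section 4.

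**Theorem 1 (Characterization).** *A stabilizable plant $(A,B)$ is attackable if and only if $A$ has an eigenvalue $\lambda$ with $|\lambda|\le1$. If some eigenvalue satisfies $0<|\lambda|<1$, the linear regret can be inflicted on $(A,B)$ itself.*

The condition does not involve $B$ or the costs, and one stable mode suffices.

Our attack uses the null-space principle of Wang, Xu and Wang (2022) for linear bandits. The adversary simulates a false model that makes the target optimal and agrees with the truth on the target, so it pays only when the learner explores. Here the models that agree with $\theta$ under a gain $\tilde K$ are $(A-\Delta\tilde K,B+\Delta)$, a family studied by Polderman (1986) and Simchowitz and Foster (2020). An adversary confined to the sensors needs a further restriction on $\Delta$. Let $\mathcal V\subseteq\mathbb R^n$ be the invariant subspace of $A$ belonging to the eigenvalues of modulus below one.

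**Definition 2 (Certificate).** A matrix $\Delta\in\mathbb R^{n\times m}$ is a *certificate* for a stabilizing gain $\tilde K$ if $\operatorname{range}\Delta\subseteq\mathcal V$ and
$$R\tilde K+(B+\Delta)^\top P(\tilde K)(A+B\tilde K)=0.\tag{2}$$
The corresponding *false plant* is $\tilde\theta=(A-\Delta\tilde K,\,B+\Delta)$.

The gain $\tilde K$ has the same closed loop on $\theta$ and $\tilde\theta$, and hence the same value matrix. So (2) is equation (1) for $\tilde\theta$, and it implies $K(\tilde\theta)=\tilde K$.

> **Algorithm 1: Stable-Mode Attack**
>
> **Input:** a gain $\tilde K$ and a certificate $\Delta$.
>
> Set $a_1=0$ and $a_{t+1}=Aa_t+\Delta(u_t-\tilde Ky_t)$.

Adding this recursion to the dynamics gives
$$y_{t+1}=(A-\Delta\tilde K)y_t+(B+\Delta)u_t+w_t.\tag{3}$$
The learner therefore sees exactly a clean run of $\tilde\theta$. The range condition makes $g(\Delta)=\sum_{k\ge0}\|A^k\Delta\|$ finite. Young's convolution inequality gives, for every $\tau$,
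$$\sum_{t\le\tau}\|a_t\|^2\le g(\Delta)^2\sum_{t\le\tau}\|u_t-\tilde Ky_t\|^2.\tag{4}$$

The next lemma shows that a stable mode provides certificates for suboptimal gains.

**Lemma 2.** *Let $v,q$ be unit vectors with $L_*^\top P_*v\ne0$, and put $\Delta_0=vq^\top$. For all small $\varepsilon\ge0$ there is a stabilizing gain $\tilde K_\varepsilon$ that solves (2) with $\Delta=\varepsilon\Delta_0$ and satisfies $c\varepsilon\le\|\tilde K_\varepsilon-K_*\|\le C\varepsilon$. Such a vector $v$ exists whenever $A\ne0$. It can be chosen in $\mathcal V$ if $A$ has an eigenvalue with $0<|\lambda|<1$.*

*Proof.* The derivative of $P(\cdot)$ vanishes at its minimizer $K_*$. Hence, at $(\tilde K,\varepsilon)=(K_*,0)$, the derivative of the left side of (2) in $\tilde K$ is multiplication by $\Psi=R+B^\top P_*B\succ0$. The implicit function theorem gives
$$\tilde K_\varepsilon=K_*-\varepsilon\Psi^{-1}q\,v^\top P_*L_*+O(\varepsilon^2),$$
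and the linear term is nonzero. If no suitable $v$ exists, then $L_*=0$. Equation (1) then gives $K_*=0$, so $A=0$.

For the last claim, (1) and the equation defining $P_*$ give $P_*=Q+L_*^\top P_*A$. Suppose that $L_*^\top P_*$ vanishes on $\mathcal V$. Since $A\mathcal V\subseteq\mathcal V$, every $v\in\mathcal V$ satisfies $P_*v=Qv$. Thus
$$v^\top(K_*^\top RK_*+L_*^\top P_*L_*)v=0 .$$
This forces $K_*v=0$ and $L_*v=0$, so $Av=0$ on all of $\mathcal V$. That contradicts the existence of an eigenvalue with $0<|\lambda|<1$. ∎

**Proposition 1.** *Suppose $A$ has an eigenvalue with $0<|\lambda|<1$, and let $\mathcal P$ be a neighbourhood of the stabilizable plant $\theta$. There are $c,C,T_0$ such that for all $T\ge T_0$, $E\ge0$ and $r\ge1$, every learner with $\mathrm{Reg}_T(\mathcal P,0)\le r$ satisfies*
$$\mathrm{Reg}_T(\theta,E)\ge cT\min\{1,E/r\}-Cr .$$

By (4), shifting the gain by $\varepsilon$ takes energy of order $\varepsilon^2r$, and it costs the learner order $\varepsilon^2T$. Appendix B.2 gives the proof.

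*Proof of Theorem 1.* **Sufficiency.** If some eigenvalue has $0<|\lambda|<1$, apply Proposition 1 with $E_T=r=\max\{1,\mathrm{Reg}_T(\mathcal P,0)\}=o(T)$. The regret on $\theta$ is then at least $cT-o(T)$. If $|\lambda|=1$, replace $A$ by $(1-s)A$. If $\lambda=0$, replace it by $A+sI$. For small $s>0$ the new plant is interior to $\mathcal P$, and the first case applies to it.

**Necessity.** If $A$ is antistable, a small closed ball $\mathcal P$ around $\theta$ consists of antistable plants that are all stabilized by $K(\theta)$. Corollary 2(a) below provides one learner with $\mathrm{Reg}_T(\mathcal P,E)\le C(\sqrt T+E)$. This is $o(T)$ whenever $E=o(T)$. ∎

On a stable plant, almost every stabilizing gain has a certificate.

**Corollary 1.** *Let $A$ be stable, and let $\tilde K$ be any stabilizing gain with $A+B\tilde K$ invertible. Then $\tilde K$ has a certificate. Against any learner with clean regret at most $r\ge1$ on the false plant, Algorithm 1 achieves*
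$$\mathbb E\sum_{t\le T-t_0}\big(\|a_t\|^2+\|u_t-\tilde Kx_t\|^2\big)\le Cr,$$
*where $C$ and $t_0$ may depend on $\tilde K$.*

*Proof.* Here $\mathcal V=\mathbb R^n$, and (2) can be solved for $\Delta$ because $P(\tilde K)(A+B\tilde K)$ is invertible. By (3) and Lemma 1 for $\tilde\theta$, we have $\mathbb E\sum_{t\le T-t_0}\|u_t-\tilde Ky_t\|^2\le Cr$. Now use (4) and $x_t=y_t-a_t$. ∎

## 4 Optimal Control without Knowledge of the Attack Budget

The learner is now given a compact class $\mathcal P$ containing the plant and, as is usual, a gain $K_0$ that stabilizes every plant in $\mathcal P$. The class need not be small.

Fix a radius $\sigma>1$ such that no plant in $\mathcal P$ has an eigenvalue of modulus $\sigma$. Let $\Pi=\Pi(A)$ be the spectral projector of $A$ for the eigenvalues of modulus below $\sigma$. Three choices are of interest:

- For any class, a large $\sigma$ gives $\Pi=I$.
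- For an antistable class, $\sigma$ close to one gives $\Pi=0$.
- For a small ball around a plant with modes of both kinds, $\sigma$ close to one separates out the strictly unstable modes.

**Cancelling the attack.** Put $F_0(A)=I$ and
$$F_k(A)=-\frac1{2\pi\mathrm i}\oint_{|z|=\sigma}z^{-k}(zI-A)^{-1}\,dz\qquad(k\ge1).$$
Expanding the resolvent shows that, for $k\ge1$, $F_k(A)$ vanishes on the range of $\Pi$ and equals $A^{-k}$ on its kernel. Thus $F_1A=I-\Pi$, and $F_kA=F_{k-1}$ for $k\ge2$. For any matrices $\Phi_0,\dots,\Phi_H$ with $H\ge2$, it follows that
$$\sum_{k=0}^{H-1}F_k(A)(\Phi_{k+1}-A\Phi_k)=\Pi\Phi_1-A\Phi_0+F_{H-1}(A)\Phi_H.\tag{5}$$

The resolvents are uniformly bounded on the contour. Together with the resolvent identity, this gives $\gamma\ge1$ and $\rho\in(0,1)$ such that the weights $\alpha_k=\gamma\rho^k$ satisfy
$$\|F_k(A)\|\le\alpha_k,\qquad\|F_k(A)-F_k(A')\|\le\alpha_k\|A-A'\|\tag{6}$$
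throughout $\mathcal P$.

Call a gain $K$ *safe* for $\theta$ if $K=K_0$ or $\|K-K(\theta)\|\le\delta$. By compactness, we can choose $\delta>0$ and enlarge $\gamma$ and $\rho$ so that $\|(A+BK)^k\|\le\gamma\rho^k$ for every $\theta\in\mathcal P$ and every safe $K$. Let $\kappa\ge1$ bound $\|K_0\|$ and all $\|K(\theta)\|$. The threshold $\Gamma$ below is a constant, specified in (12).

> **Algorithm 2: Certainty Equivalence with Attack Cancellation**
>
> **Input:** $\mathcal P$, $K_0$, $\sigma$, and a probing level $\beta\in\{1,2,4,\dots\}$. Set $K_1=K_0$.
>
> In epoch $i=1,2,\dots$, put $N=4^i$, $H=2^i$ and $S_i=\min\{N,\beta H\}$.
>
> 1. **Schedule.** The epoch begins with a block $\mathcal I$ of $N$ rounds. Next comes one *slot* of $S+H$ rounds for each $S=S_i,2S_i,\dots,N$. It ends with a *rest block* of $H$ rounds. In each of the first $S$ rounds of a slot, draw a fresh $\eta_t$ uniformly from $\{\pm1\}^m$. In all other rounds set $\eta_t=0$.
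> 2. **Control.** Play $u_t=K_iy_t+\eta_t$ until a slot is accepted, and $u_t=K_iy_t$ afterwards. The epoch *halts* as soon as the sum of $\|y_t\|^2$ over its rounds, including the current one, exceeds $\Gamma N$. From that round to the end of the epoch, and always in the rest block, play $u_t=K_0y_t$ instead.
> 3. **Closed-loop estimate.** Compute $\hat L=\big(\sum_{t\in\mathcal I}y_{t+1}y_t^\top\big)\big(\sum_{t\in\mathcal I}y_ty_t^\top\big)^{\dagger}$.
> 4. **Test.** For a slot and a sequence $z$, write $\langle z\rangle_k=S^{-1}\sum_tz_{t+k}\eta_t^\top$, summing over the first $S$ rounds of the slot. Put $G_k=\langle y\rangle_k$ and $M_k=G_{k+1}-\hat LG_k$. Accept the first slot that ends before any halt and satisfies
> $$\sum_{k=0}^{H-1}\alpha_k\|G_k\|\le\Gamma,\qquad\sum_{k=1}^{H-1}\alpha_k\|M_k\|\le\frac1{2\kappa}.\tag{7}$$
> 5. **Update.** If no slot is accepted, set $K_{i+1}=K_0$. Otherwise set $K_{i+1}=K(\hat\theta)$, where $\hat\theta$ is the lexicographically first minimizer over $\mathcal P$ of
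> $$\mathrm{fit}(A',B')=\|A'+B'K_i-\hat L\|+\Big\|B'-\sum_{k=0}^{H-1}F_k(A')M_k\Big\|.$$

The algorithm uses neither $T$ nor $E$.

**Theorem 2.** *There is a constant $C$, depending only on $\mathcal P,K_0,\sigma,Q,R$, such that for every $\beta$, every $T$, every $\theta\in\mathcal P$ and every attack with budget $E$, Algorithm 2 satisfies*
$$\mathrm{Reg}_T\le C\Big(\beta\sqrt T+E+\frac{\sqrt T}{\beta}\,\mathbb E\sum_{t\le T}\|\Pi a_t\|^2\Big)\qquad\text{and}\qquad\mathrm{Reg}_T\le C(T+E).$$

Thus learning amplifies only the component $\Pi a_t$ of the attack.

*Proof outline.* The complete proof is in Appendix C. Put $L=A+BK_i$. While the learner plays $K_iy_t+\eta_t$, its observations satisfy
$$y_{t+1}=Ly_t+B\eta_t+w_t+(a_{t+1}-Aa_t).\tag{8}$$
Let $\Phi_k=\langle a\rangle_k$ and $\xi_k=\langle w\rangle_k+B(\langle\eta\rangle_k-\mathbf 1_{k=0}I)$. Correlating (8) with the probes gives, for $0\le k<H$,
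$$M_k=\mathbf 1_{k=0}B+(\Phi_{k+1}-A\Phi_k)+(L-\hat L)G_k+\xi_k.\tag{9}$$

The process noise excites the closed loop for $N$ rounds, so biasing $\hat L$ by $\varepsilon$ takes energy of order $\varepsilon^2N$. The slots can be much shorter, and the adversary can make the $\Phi_k$ large. In the weighted sum (5), however, $\Phi_0$ is small by causality and the coefficient of $\Phi_H$ is exponentially small. Only $\Pi\Phi_1$ remains.

The test (7) makes the weighted sum insensitive to the unknown $A$, so a small fit implies a small parameter error. The adversary can force a slot to be rejected, but only by spending energy proportional to its length. That energy pays for the next slot.

**Corollary 2 (Optimal rates).** *Let $\mathcal P$ be compact, with nonempty interior and a common stabilizing gain. The following hold for all sufficiently large $T$ and all $0\le E\le T$.*

*(a) If every plant in $\mathcal P$ is antistable, the minimax value of $\mathrm{Reg}_T(\mathcal P,E)$ is $\Theta(\sqrt T+E)$. One learner attains it for all $T$ and $E$.*

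*(b) Suppose some interior plant has an eigenvalue with $|\lambda|\le1$. Then every learner has clean regret $r=\mathrm{Reg}_T(\mathcal P,0)\ge c\sqrt T$ and satisfies*
$$\mathrm{Reg}_T(\mathcal P,E)\ge c\big(r+T\min\{1,E/r\}\big).$$
*For each $r\in[\sqrt T,T]$, one learner matches this bound up to a constant for all $E$ simultaneously. When $E$ is known, the minimax regret is $\Theta(\sqrt{T(1+E)})$.*

*Proof.* (a) Apply Theorem 2 with $\Pi=0$ and $\beta=1$. The lower bounds $c\sqrt T$ and $cE-C$ are Lemma 3 in Appendix B.3. The second one applies because $K_*\ne0$ for an antistable plant.

(b) Lemma 3 gives $r\ge c\sqrt T\ge1$. As in the proof of Theorem 1, some interior plant satisfies the hypothesis of Proposition 1. The adversary may also do nothing, so
$$\mathrm{Reg}_T(\mathcal P,E)\ge\max\big\{r,\ cT\min\{1,E/r\}-Cr\big\},$$
which implies the stated bound. For the upper bound, take $\Pi=I$ and a power of two $\beta\in[r/\sqrt T,\,2r/\sqrt T)$, and use both inequalities of Theorem 2.

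Finally, $r+T\min\{1,E/r\}\ge\sqrt{TE}$ for every $r>0$, which with $r\ge c\sqrt T$ gives the minimax lower bound. The choice $r=\min\{T,\sqrt{T(1+E)}\}$ attains it. ∎

Every sufficiently small closed ball around a stabilizable plant falls under (a) or (b).

## 5 Related Work

**Learning to control.** Certainty equivalence with random probing attains $\tilde O(\sqrt T)$ regret on clean data (Mania et al., 2019; Simchowitz and Foster, 2020). Algorithm 2 takes its epochs from that literature, and its fallback to a stabilizing gain resembles that of Cassel et al. (2020). The $\sqrt T$ lower bound is due to Simchowitz and Foster (2020) and Cassel et al. (2020). Liu (2026) studies when structure lowers the clean rate to $\log T$. Hazan et al. (2020) and Simchowitz (2020) allow adversarial disturbances on unknown plants, provided they are oblivious. Proposition 1 shows what an adversary gains by reacting to the learner.

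**Attacks on controllers.** The closest work is by Chekan and Langbort (2020). They bound the regret of an optimistic controller whose stored data are poisoned while its feedback measurements stay intact. Our adversary corrupts every use of the measurements, and our lower bounds apply to all learners. Ma et al. (2019), Digge et al. (2026) and Shinohara et al. (2026) study controller design from poisoned data sets.

For known plants, Mo and Sinopoli (2010) show that unstable modes permit stealthy attacks of unbounded size. Those attacks need unbounded energy, which is why instability plays the opposite role here. Running a copy of the plant inside the attack, as in Algorithm 1, resembles the covert attack of Smith (2015).

Testing measurements against private probes is the idea of dynamic watermarking (Mo and Sinopoli, 2009; Satchidanandan and Kumar, 2017). Identity (5) is a time-domain counterpart of the classical interpolation constraints at unstable poles (Doyle et al., 1992). We use these ideas to estimate an unknown plant while the attack continues.

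**Poisoning in bandits and reinforcement learning.** Wang, Xu and Wang (2022) characterize the attackable linear bandits and introduce the null-space attack and its certificate, which Section 3 adapts. Balasubramanian et al. (2024) and Aguilar Escamilla et al. (2026) give characterizations for combinatorial bandits and linear MDPs. He et al. (2022) show that an unknown corruption budget of the order of the clean regret can force linear regret in linear bandits. Our results give an analogue for control and identify exactly where it fails.

## 6 Conclusion

We determined the optimal regret of online linear-quadratic control under adaptive sensor attacks of bounded energy. One stable mode lets the adversary turn energy $E$ into regret $\sqrt{TE}$, and into more when the budget is unknown. Energy placed in unstable modes can be cancelled and costs the learner only an additive term.

Several questions remain. We have not optimized the dependence on the dimensions or the spectral margins, and we make no claim about the cost of computing the minimizer in Algorithm 2. For a plant whose only eigenvalues in the closed unit disc lie at zero or on the unit circle, our lower bound is attained at nearby plants. The best regret at that plant itself remains open.

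## Appendix A: Notation

| Symbol | Meaning |
|---|---|
| $x_t,\ a_t,\ y_t$ | state, attack signal, measurement $x_t+a_t$ |
| $K_*,\ P_*,\ L_*$ | optimal gain, value matrix and closed loop of the true plant |
| $\Psi$ | $R+B^\top P_*B$ |
| $\tilde\theta,\ \tilde K$ | false plant and its optimal gain |
| $\Pi$ | spectral projector for the eigenvalues of modulus below $\sigma$ |
| $N,\ H,\ S_i$ | scale, number of lags and shortest probe length in epoch $i$ |
| $G_k,\ \Phi_k$ | lag-$k$ correlations of $y$ and $a$ with the probes of a slot |

## Appendix B: Details on Attackability

### B.1 Proof of Lemma 1

We may assume that $u_1,\dots,u_T$ have finite second moments, since otherwise both the regret and its upper bound are infinite. Put
$$D_t=\mathbb E\sum_{s\le t}(u_s-K_*x_s)^\top\Psi(u_s-K_*x_s),\qquad V_t=\mathbb E\,x_t^\top P_*x_t .$$
Completing the square with (1) gives
$$x^\top Qx+u^\top Ru+(Ax+Bu)^\top P_*(Ax+Bu)-x^\top P_*x=(u-K_*x)^\top\Psi(u-K_*x).$$
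Since $w_t$ is independent of $(x_t,u_t)$, summing yields $\mathrm{Reg}_t=D_t-V_{t+1}$. This proves the upper bound.

Because $Q,R\succ0$, there is a constant $h>0$ with $(Ax+Bu)^\top P_*(Ax+Bu)\le h(x^\top Qx+u^\top Ru)$. Therefore
$$V_{t+1}\le h(\mathrm{Reg}_t-\mathrm{Reg}_{t-1})+(1+h)\operatorname{tr}P_* .$$
Let $\tau=T-t_0$ and $b_t=D_\tau-(1+h)\operatorname{tr}P_*-\mathrm{Reg}_t$. For $t>\tau$, the inequality $D_\tau\le D_t=\mathrm{Reg}_t+V_{t+1}$ gives $b_t\le h(b_{t-1}-b_t)$. Also $b_\tau\le V_{\tau+1}$, so
$$b_T\le\Big(\frac h{1+h}\Big)^{t_0}V_{\tau+1}.$$
The recursion $x_{t+1}=L_*x_t+B(u_t-K_*x_t)+w_t$ is uniformly stable, so $V_{\tau+1}\le C(1+D_\tau)$. For a large enough constant $t_0$, we conclude that $\mathrm{Reg}_T\ge D_\tau/2-C$. ∎

### B.2 Proof of Proposition 1

Take $v\in\mathcal V$ and $\Delta_0$ from Lemma 2. Choose $\varepsilon_0>0$ so that, for $\varepsilon\le\varepsilon_0$, the lemma applies and the false plant lies in a fixed compact ball of stabilizable plants inside $\mathcal P$. Write $\tilde K=\tilde K_\varepsilon$ and $\tau=T-t_0$.

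First consider a clean run of $\tilde\theta$, with observations $y_t$. By Lemma 1,
$$U=\sum_{t\le\tau}\|u_t-\tilde Ky_t\|^2\quad\text{satisfies}\quad\mathbb EU\le C'r$$
for a fixed constant $C'$.

Let $z$ be a top right singular vector of $\tilde K-K_*$, of unit length. For $t\ge2$, the variable $z^\top y_t$ is conditionally Gaussian with unit variance, so $\mathbb P(|z^\top y_t|<1/10)<0.08$. By Markov's inequality, with probability at least $0.84$, at least half of the rounds $2,\dots,\tau$ have $|z^\top y_t|\ge1/10$. Applying Markov's inequality to $U$ as well, the event
$$\mathcal E=\Big\{U\le4C'r,\quad\sum_{t\le\tau}\|(\tilde K-K_*)y_t\|^2\ge c\varepsilon^2T\Big\}$$
has probability at least $1/2$ for large $T$.

Now set
$$\varepsilon^2=\min\Big\{\varepsilon_0^2,\ \frac{E}{4C'g(\Delta_0)^2r}\Big\}$$
and run Algorithm 1 on $\theta$. By (3), $\mathcal E$ again has probability at least $1/2$. By (4), on $\mathcal E$ the energy through round $\tau$ is at most $\min\{E,Cr\}$.

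To respect the budget on every path, set $a_t=0$ from the first round in which the budget would be exceeded. On $\mathcal E$ this changes nothing through round $\tau$. Since
$$(\tilde K-K_*)y_t=(u_t-K_*x_t)-(u_t-\tilde Ky_t)-K_*a_t,$$
we have $\sum_{t\le\tau}\|u_t-K_*x_t\|^2\ge c\varepsilon^2T-Cr$ on $\mathcal E$. Lemma 1 completes the proof. ∎

### B.3 Two further lower bounds

**Lemma 3.** *For all sufficiently large $T$ and every learner:*

*(i) if $\mathcal P$ has nonempty interior, then $\mathrm{Reg}_T(\mathcal P,0)\ge c\sqrt T$;*

*(ii) if $K_*\ne0$ and $E\le T$, then $\mathrm{Reg}_T(\theta,E)\ge cE-C$.*

*Proof.* Part (i) is the known clean lower bound (Simchowitz and Foster, 2020), which we derive for completeness. Let $r=\max\{1,\mathrm{Reg}_T(\mathcal P,0)\}$, assumed finite, and choose an interior plant with $A\ne0$. Construct $\tilde\theta$ and $\mathcal E$ as in B.2, now without requiring $v\in\mathcal V$.

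The relative entropy of the first $\tau$ clean rounds under $\tilde\theta$, with respect to those under $\theta$, is at most $\varepsilon^2\,\mathbb EU/2\le\varepsilon^2C'r/2$. Take $\varepsilon^2=\min\{\varepsilon_0^2,1/(4C'r)\}$. By Pinsker's inequality, $\mathcal E$ has probability at least $1/4$ in a clean run of $\theta$. The last step of B.2, with $a_t=0$, gives $r\ge cT/r-Cr$. Hence $r\ge c\sqrt T$.

For (ii), choose a unit vector $z$ with $K_*z\ne0$. Let $a_t=\varepsilon s_tz$, where $\varepsilon^2=E/T$ and the $s_t$ are independent uniform signs. For $t\ge2$, condition on $(x_s,y_s,u_s)_{s<t}$ and on $(y_t,u_t)$. The only information about $s_t$ is
$$\zeta=y_t-Ax_{t-1}-Bu_{t-1}=w_{t-1}+\varepsilon s_tz,$$
so the conditional variance of $s_t$ is $\operatorname{sech}^2(\varepsilon z^\top\zeta)$. This is at least $\operatorname{sech}^2 2$ when $|z^\top w_{t-1}|\le1$, an event of probability above $1/2$. As $u_t-K_*x_t=(u_t-K_*y_t)+\varepsilon s_tK_*z$, we get $\mathbb E\|u_t-K_*x_t\|^2\ge c\varepsilon^2$. Now apply Lemma 1. ∎

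## Appendix C: Details on Optimal Control under Attack

This appendix proves Theorem 2. Extend the run to the end of its last epoch, with $a_t=0$ for $t>T$. The boundaries of epochs and slots are deterministic. Epoch $i$ has at most $3N+(i+2)H\le5N$ rounds, and a slot has at most $2S$ rounds. No constant below depends on $\beta$ or on the plant within $\mathcal P$.

Define
$$\ell_t=\|u_t-K_*x_t\|^2,\qquad e_t=\sum_{s\le t}\rho^{t-s}\|a_s\|^2,\qquad\omega_t=1+\sum_{s<t}\rho^{t-1-s}\|w_s\|^2 .$$
For an interval $J$, let $E_J=\sum_{t\in J}e_t$. Write $E_i$ when $J$ is epoch $i$. Then $\sum_iE_i\le E/(1-\rho)$. Put $\bar\omega=2+n/(1-\rho)$, so that $\mathbb E\omega_t\le\bar\omega-1$, and let $\bar\alpha=\sum_{k\ge0}\alpha_k$.

### C.1 Bounds on the state

**Lemma 4.** *In every epoch,*
$$\sum_{t\in\text{epoch }i}\ell_t\le C\Big(N+E_i+\sum_{t\in\text{epoch }i}\omega_t\Big).\tag{10}$$
*There are also constants $C_1$ and $i_0\ge2$, with $C_1$ independent of $\Gamma$, such that whenever $i\ge i_0$ and $K_i$ is safe,*
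$$\|x_t\|^2+\|y_t\|^2\le C_1(\omega_t+e_t)\quad\text{throughout epoch }i.\tag{11}$$

*Proof.* Let $v_t=u_t-K_0y_t$. By the halting rule, the sum of $\|v_t\|^2$ over epoch $i$ is at most $8\kappa^2\Gamma N+4mN$. Its sum over epochs $1,\dots,i$ is therefore at most $CN$.

Unroll
$$x_{t+1}=(A+BK_0)x_t+Bv_t+BK_0a_t+w_t$$
and apply Cauchy–Schwarz. This gives
$$\|x_t\|^2\le C_0(\omega_t+e_t+f_t),\qquad f_t=\sum_{s<t}\rho^{t-1-s}\|v_s\|^2,$$
with $C_0$ independent of $\Gamma$. The sum of $f_t$ over epoch $i$ is at most $CN$, and $\ell_t\le C(\|x_t\|^2+\|a_t\|^2+\|v_t\|^2)$. This proves (10).

Let $t_1$ be the first round of epoch $i$. Since $v_t=0$ in the preceding rest block, $f_{t_1}\le CN\rho^{2^{i-1}}\le1$ for $i\ge i_0$. Hence $\|x_{t_1}\|^2\le2C_0(\omega_{t_1}+e_{t_1})$.

Within the epoch the gain switches at most once, from $K_i$ to $K_0$. If $K_i$ is safe, every product of $k$ consecutive closed-loop matrices thus has norm at most $\gamma^2\rho^k$. Unroll the dynamics from $t_1$, using $\|\eta_t\|^2\le m$ and $\rho^{t-t_1}(\omega_{t_1}+e_{t_1})\le\omega_t+e_t$. This gives (11) with a constant independent of $\Gamma$. ∎

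We now fix
$$\Gamma=\max\Big\{C_1(5\bar\omega+1),\ \bar\alpha\sqrt{mC_1(2\bar\omega+1)}\Big\}.\tag{12}$$

### C.2 The error of an epoch

We collect the errors of epoch $i$ in one random variable. Let $\chi_t$ indicate that the epoch has not halted at or before round $t$. Let $\mathcal I'$ be $\mathcal I$ without its last round. Set
$$\mu=\max_s\Big\|\sum_{t\in\mathcal I,\,t\le s}\chi_tw_ty_t^\top\Big\|_F,\qquad\nu=\Big\|\sum_{t\in\mathcal I'}(w_tw_t^\top-I)\Big\|,\qquad\Omega_J=\frac1{|J|}\sum_{t\in J}(\omega_t-\mathbb E\omega_t).$$
For each slot, put $\Xi=\sum_{k<H}\alpha_k\|\xi_k\|$. Probes are drawn whether or not they are applied, so $\Xi$ and the $\Phi_k$ are defined for every slot. Define
$$Z_i=\frac{E_i}N+\frac{\mu^2+\nu^2}{N^2}+\sum_J\Omega_J^2+\sum_{\text{slots}}\Big(\Xi^2+\|\Phi_0\|^2+\|\Pi\Phi_1\|^2+\|F_{H-1}(A)\Phi_H\|^2\Big),$$
where $J$ ranges over the whole epoch and its slots.

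For any sequence $z$, any slot $J$ and any $0\le k\le H$, Cauchy–Schwarz gives
$$\|\langle z\rangle_k\|^2\le\frac mS\sum_{t\in J}\|z_t\|^2.\tag{13}$$

**Lemma 5.** *For every epoch,*
$$N\,\mathbb EZ_i\le C\Big(S_i+\mathbb EE_i+\frac N{S_i}\,\mathbb E\sum_{t\in\text{epoch }i}\|\Pi a_t\|^2\Big).$$

*Proof.* We bound the terms of $Z_i$ in turn.

- The sum defining $\mu$ is a martingale, and $\sum_t\chi_t\|y_t\|^2\le\Gamma N$. Doob's inequality gives $\mathbb E\mu^2\le4n\Gamma N$. Independence gives $\mathbb E\nu^2\le CN$.
- Up to a constant, $\sum_{t\in J}\omega_t$ is a weighted sum of the independent variables $\|w_s\|^2$. Each weight is at most $1/(1-\rho)$, and the weights total at most $|J|/(1-\rho)$. Hence $\mathbb E\Omega_J^2\le C/|J|$.
- Each entry of $\langle w\rangle_k$ and of $\langle\eta\rangle_k-\mathbf 1_{k=0}I$ is an average of $S$ uncorrelated centred variables of variance at most one. So $\mathbb E\|\xi_k\|^2\le C/S$, and Minkowski's inequality gives $\mathbb E\Xi^2\le C/S$.
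- The vector $a_t$ is chosen before $\eta_t$ is drawn, so $S\Phi_0$ is a sum of martingale differences. Thus $\mathbb E\|\Phi_0\|^2\le m\,\mathbb EE_J/S^2\le m\,\mathbb EE_J/N$.
- By (13), $\|\Pi\Phi_1\|^2\le(m/S_i)\sum_{t\in J}\|\Pi a_t\|^2$.
- By (6) and (13), $\|F_{H-1}(A)\Phi_H\|^2\le\alpha_{H-1}^2mE_J\le CE_J/N$, because $H=\sqrt N$.

The slots are disjoint, and $\sum_{\text{slots}}1/S\le2/S_i$. Summing these bounds and using $N/S_i\le S_i$ proves the lemma. ∎

### C.3 Correctness of the test

**Lemma 6.** *There is a constant $z_0\in(0,1]$ such that the following hold whenever $Z_i\le z_0$.*

*(a) If a slot is accepted, then $\|K_{i+1}-K_*\|^2\le CZ_i$. Whether or not a slot is accepted, $K_{i+1}$ is safe.*

*(b) If in addition $i\ge i_0$ and $K_i$ is safe, then the epoch does not halt, some slot is accepted, and probes are applied in at most $S_i+2E_i/z_0$ rounds.*

Part (a) does not require $K_i$ to be safe. This is what lets the learner recover from a badly corrupted epoch.

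*Proof.* The constants $C$ in this proof do not depend on $z_0$.

**The closed-loop estimate.** Suppose there is no halt during $\mathcal I$. Put $d_t=a_{t+1}-Aa_t$, so that $\sum_{t\in\mathcal I}\|d_t\|^2\le CE_i$, and let $W=\sum_{t\in\mathcal I}y_ty_t^\top$. For a unit vector $z$, equation (8) gives
$$z^\top Wz\ge\frac12\sum_{t\in\mathcal I'}\big(z^\top(Ly_t+w_t)\big)^2-\sum_{t\in\mathcal I'}\|d_t\|^2\ge\frac12\big(N-1-\nu-2\|L\|\mu\big)-CE_i .$$
The right side is at least $3N/8-C\sqrt{z_0}\,N$, which is at least $N/4$ for small $z_0$. Since $\hat L-L=\sum_{t\in\mathcal I}(w_t+d_t)y_t^\top W^{-1}$, we obtain
$$\|\hat L-L\|\le\frac{\mu}{\lambda_{\min}(W)}+\Big(\frac{\sum_{t\in\mathcal I}\|d_t\|^2}{\lambda_{\min}(W)}\Big)^{1/2}\le C\sqrt{Z_i}.\tag{14}$$

**Part (a).** Suppose a slot is accepted. Then (9) holds for that slot, and (14) holds as well. Multiply (9) by $F_k(A)$, sum over $k$, and use (5), (6) and the first inequality in (7). This gives
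$$\mathrm{fit}(\theta)\le(1+\Gamma)\|\hat L-L\|+\Xi+\|A\|\|\Phi_0\|+\|\Pi\Phi_1\|+\|F_{H-1}(A)\Phi_H\|\le C\sqrt{Z_i}.$$

Write $\hat\theta=(\hat A,\hat B)$ and $\phi=\mathrm{fit}(\hat\theta)+\mathrm{fit}(\theta)\le2\,\mathrm{fit}(\theta)$. Comparing the first terms of the two fits gives
$$\|\hat A-A\|\le\kappa\|\hat B-B\|+\phi .$$
Comparing the second terms, with (6) and the second inequality in (7), gives
$$\|\hat B-B\|\le\frac1{2\kappa}\|\hat A-A\|+\phi .$$
Together these imply $\|\hat A-A\|+\|\hat B-B\|\le C\phi$. Since $K(\cdot)$ is Lipschitz on $\mathcal P$, we get $\|K_{i+1}-K_*\|^2\le CZ_i$. This is at most $\delta^2$ for small $z_0$, so $K_{i+1}$ is safe. If no slot is accepted, then $K_{i+1}=K_0$ is safe by definition.

**Part (b).** Since $Z_i\le1$, we have $E_i\le N$. We also have $\sum_{t\in J}\omega_t\le\bar\omega|J|$ when $J$ is the epoch or one of its slots. By (11), the sum of $\|y_t\|^2$ over the epoch is at most $C_1(5\bar\omega+1)N\le\Gamma N$. So the epoch does not halt.

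Consider a slot $J$ reached before any acceptance, and suppose that $E_J\le z_0S$. By (11) and (13),
$$\|G_k\|^2\le mC_1(2\bar\omega+1),$$
so the first inequality in (7) holds by (12). Also $\|\Phi_k\|^2\le mz_0$ for all $k\le H$. Hence (9) and (14) give
$$\sum_{k=1}^{H-1}\alpha_k\|M_k\|\le\bar\alpha(1+\|A\|)\sqrt{mz_0}+\Gamma\|\hat L-L\|+\Xi\le C\sqrt{z_0}.$$
For small $z_0$ this is at most $1/(2\kappa)$, and the slot is accepted.

Every rejected slot therefore has $S<E_J/z_0$. The last slot has $S=N\ge E_i/z_0$, so it cannot be rejected. Finally, each probed slot after the first has twice as many probes as the rejected slot before it. The total number of probes is thus at most $S_i+2E_i/z_0$. ∎

### C.4 Proof of Theorem 2

Fix $i>i_0$ and put $\bar Z_i=Z_{i-2}+Z_{i-1}+Z_i$. We claim that on every sample path
$$\sum_{t\in\text{epoch }i}\ell_t\le C\Big(S_i+N\bar Z_i+\sum_{t\in\text{rest block}}\omega_t\Big).\tag{15}$$

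*Case 1: $\bar Z_i\le z_0$.* By Lemma 6(a), both $K_{i-1}$ and $K_i$ are safe. By Lemma 6(b), epoch $i-1$ accepts a slot, so $\|K_i-K_*\|^2\le CZ_{i-1}$. Also by Lemma 6(b), epoch $i$ does not halt. Outside its rest block,
$$u_t-K_*x_t=(K_i-K_*)y_t+K_*a_t+\eta_t\mathbf 1\{\text{a probe is applied}\}.$$
These rounds contribute at most $C(\Gamma NZ_{i-1}+E_i+S_i)$, by the bound on the number of probes. In the rest block, (11) gives $\ell_t\le C(\omega_t+e_t)$. Since $E_i\le NZ_i$, (15) follows.

*Case 2: $\bar Z_i>z_0$.* The sum of $\omega_t$ over the epoch is at most $5N(\bar\omega+\sqrt{Z_i})$. By (10), the left side of (15) is at most $CN(1+Z_i)$. This is at most $CN\bar Z_i$, because $1<\bar Z_i/z_0$.

Every epoch that meets $[1,T]$ has $2^i\le2\sqrt T$. Over these epochs,
$$\sum_iS_i\le4\beta\sqrt T,\qquad\frac{4^i}{S_i}\le1+\frac{2\sqrt T}{\beta},\qquad\sum_iE_i\le\frac E{1-\rho}.$$
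The last term of (15) has expectation at most $\bar\omega H\le\bar\omega S_i$. By (10), the epochs $i\le i_0$ contribute at most $C(1+E)$ in expectation. The projector $\Pi=I-F_1(A)A$ is uniformly bounded on $\mathcal P$. Taking expectations in (15) and applying Lemma 5 therefore gives
$$\mathbb E\sum_{t\le T}\ell_t\le C\Big(\beta\sqrt T+E+\frac{\sqrt T}\beta\,\mathbb E\sum_{t\le T}\|\Pi a_t\|^2\Big).$$
Summing (10) over all epochs instead gives $\mathbb E\sum_{t\le T}\ell_t\le C(T+E)$. Lemma 1 converts these into the two regret bounds of Theorem 2. ∎
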